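\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\Maj}{\mathsf{Maj}}
\newcommand{\edim}{\mathsf{edim}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\eps}{\epsilon}

\title{Majority Votes of Simple Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\gamma$-VC dimension of a base-class is the largest number of points on which every labeling can be learned by boosting with edge $\gamma$. Alon, Gonen, Hazan and Moran asked how it changes when the class is replaced by its $k$-wise majority votes. We study two forms of this question.

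(i) Growth Rate: Can a constant number of voters change the exponent of $1/\gamma$? We show that three voters can. Say that a class has effective dimension $D$ if its $\gamma$-VC dimension grows with exponent $2D/(D+1)$, like that of halfspaces in $\R^D$. We construct VC classes whose effective dimension is multiplied by almost $k$ under $k$-wise voting. We also show that the new effective dimension is at most $D^k$, and at most the VC dimension of the \emph{original} class.

(ii) Fixed Edge: How large is the gain at a given $\gamma$? If the $\gamma$-VC dimension is at most $V$, then its largest possible value after voting is $\tilde\Theta_k(\min\{V^k,V/\gamma^2\})$. At the other extreme, for every infinite VC class and small $\gamma$, voting multiplies the edge by $\Omega(k)$, in place of the usual $\sqrt k$, while keeping a constant fraction of the points. This is optimal.

The construction rests on the quadratic saving in the approximate degree of the OR function.
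\end{abstract}

\section{Introduction}

Boosting combines rules from a simple \emph{base-class} $\B$ into an accurate predictor. If $\B$ is too poor for a task, a common remedy is to let each weak hypothesis combine a few rules, as when shallow trees replace stumps. This makes the weak learner's job harder, so one would like to know what is gained.

Alon, Gonen, Hazan and Moran~\cite{AGHM} measured the expressivity of $\B$ by its $\gamma$-VC dimension $\vc_\gamma(\B)$. They showed that it is $\Theta_d(1/\gamma)$ for decision stumps in $\R^d$ and $\Theta_d(\gamma^{-2d/(d+1)})$ for halfspaces. Using~\cite{Mat95}, they also showed that no class of VC dimension $d$ exceeds the latter rate. Da Cunha, Larsen and Zou~\cite{CLZ} proved that this parameter characterizes the sample complexity of boosting, up to a constant rescaling of $\gamma$. One of the open problems in~\cite[Section~6]{AGHM} is to describe its behavior under $k$-wise majority votes.

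\paragraph{Main Questions.}
For the ordinary VC dimension, voting gains a factor of at most $O(k\log k)$~\cite{BEHW}. We ask whether anything similar holds for $\vc_\gamma$.
\begin{enumerate}
\item \textbf{Growth Rate:} Fix $\B$ and $k$, and let $\gamma\to0$. Can the votes be polynomially more expressive than $\B$?
\item \textbf{Fixed Edge:} Given $\gamma$ and $\vc_\gamma(\B)$, what are the largest and the smallest possible gains?
\end{enumerate}

Earlier work gives two upper bounds. One may apply the general bounds of~\cite{AGHM,CLZ} to the class of votes, which ignores $\vc_\gamma(\B)$. Alternatively, Matou\v{s}ek, Nikolov and Talwar~\cite{MNT} showed that hereditary discrepancy is submultiplicative under products, up to logarithmic factors. Discrepancy $n^\alpha$ for $\B$ thus gives discrepancy $n^{k\alpha+o(1)}$ for the votes. This beats a random coloring only when $\alpha<1/(2k)$. We know of no earlier example in which voting changes the growth exponent.

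\paragraph{Outline.}
Section~\ref{sec:main} states the results and Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:rate} and~\ref{sec:fixed} contain the proofs for the two questions. Section~\ref{sec:conc} lists what remains open.

\section{Main Results}\label{sec:main}

All base-classes $\B\subseteq\{\pm1\}^\X$ are nonempty and closed under negation. A \emph{VC class} is one of finite VC dimension. For odd $k\ge3$ let
\[
\Maj_k(\B)=\{\sign(b_1+\dots+b_k): b_1,\dots,b_k\in\B\}.
\]
Repetitions are allowed, so $\B\subseteq\Maj_k(\B)$. We write $\log$ for the binary logarithm.

\begin{definition}[$\gamma$-VC dimension~\cite{AGHM}]
A finite set $A\subseteq\X$ is \emph{$\gamma$-interpolated} by $\B$ if
\[
\max_{b\in\B}\sum_{x\in A}z_xb(x)\ge\gamma\|z\|_1\qquad\text{for all }z\in\R^A.
\]
$\vc_\gamma(\B)$ is the supremum of the sizes of such sets.
\end{definition}

Here $z$ encodes a labeling together with a distribution. By separation of convex sets, the condition is equivalent to $[-\gamma,\gamma]^A\subseteq\conv(\B|_A)$. It is also equivalent to the existence, for every $y\in\{\pm1\}^A$, of some $f\in\conv(\B)$ with $y_xf(x)\ge\gamma$ on $A$.

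\subsection{Growth Rate (Section~\ref{sec:rate})}

We measure growth rates against those of halfspaces.

\begin{definition}[Effective dimension]
For a VC class $\B$ let
\[
\edim(\B)=\inf\bigl\{D\ge1:\ \vc_\gamma(\B)=O(\gamma^{-2D/(D+1)})\text{ as }\gamma\to0\bigr\}.
\]
\end{definition}

Stumps have effective dimension $1$, and halfspaces in $\R^d$ have effective dimension $d$. Our main result is that voting can increase this parameter.

\begin{theorem}[Votes Can Change the Rate]\label{thm:sep}
For every odd $k\ge3$ and every integer $\Delta\ge10$ there is a VC class $\B$ with
\[
\edim(\B)\le\frac{\Delta}{k}+O(\sqrt\Delta\log^2\Delta)
\qquad\text{and}\qquad
\edim(\Maj_k(\B))\ge\Delta-1.
\]
The hidden constant is absolute.
\end{theorem}

For fixed $k$ and large $\Delta$, the ratio of the two effective dimensions is at least $k-o(1)$. In particular, there are a VC class and an $\eta>0$ such that
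\[
\vc_\gamma(\Maj_3(\B))\ge\gamma^{-\eta}\,\vc_\gamma(\B)
\]
for all small $\gamma$. Hence no bound of the form $\vc_\gamma(\Maj_k(\B))\le \vc_{c\gamma}(\B)\cdot\mathrm{polylog}(1/\gamma)$ holds, even if its constants depend on $k$ and $\B$. Taking $k\approx\sqrt\Delta$ makes the gap between the effective dimensions nearly quadratic.

The next theorem limits the gain. It also shows why the standard examples do not exhibit it.

\begin{theorem}[Limits on the Rate]\label{thm:ceiling}
For every VC class $\B$ and every odd $k\ge3$,
\[
\edim(\Maj_k(\B))\le\min\bigl\{\edim(\B)^k,\ \vc(\B)\bigr\}.
\]
Moreover, $\vc(\B)$ may be replaced by any $d\ge1$ such that $\B$ has $\eps$-covers of size $O(\eps^{-d})$ in the disagreement metric, uniformly over finitely supported distributions.
\end{theorem}

The proof applies to any Boolean function of $k$ hypotheses. The second bound does not depend on $k$, although the VC dimension of the votes does.

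\subsection{Fixed Edge (Section~\ref{sec:fixed})}

We now assume a bound on $\vc_\gamma(\B)$ at a single $\gamma$. The following theorem determines the largest possible gain.

\begin{theorem}[Largest Gain]\label{thm:max}
Fix an odd $k\ge3$. For all integers $V\ge k$ and all $\gamma\in(0,1]$,
\[
\sup_{\B:\ \vc_\gamma(\B)\le V}\vc_\gamma(\Maj_k(\B))
=\tilde\Theta_k\bigl(\min\{V^k,\ V/\gamma^2\}\bigr),
\]
where $\tilde\Theta_k$ hides factors depending on $k$ and a factor of at most $\log^kV$.
\end{theorem}

Finally we consider the smallest gain. Drawing $k$ voters from a mixture with margin $\gamma\le1/\sqrt k$ gives margin $\Omega(\sqrt k\gamma)$. For VC classes there is a quadratic improvement.

\begin{theorem}[Smallest Gain]\label{thm:min}
There is an absolute constant $C$ such that the following holds. Let $\vc(\B)=d$ and let $k\ge3$ be odd. If $\vc_\gamma(\B)\ge(Ck)^d\log(2/\gamma)$, then
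\[
\vc_{k\gamma/24}(\Maj_k(\B))\ge\vc_\gamma(\B)/10.
\]
If $\B$ is infinite, the assumption holds for all sufficiently small $\gamma$.
\end{theorem}

The factor $k$ is optimal. Thresholds on the line $\gamma$-interpolate $\lfloor1/\gamma\rfloor$ points~\cite{AGHM}. A vote of $k$ thresholds has at most $k$ sign changes, so its correlation with the alternating labeling of $n$ points is at most $(k+1)/n$.

\section{Technical Overview}\label{sec:overview}

\paragraph{Low-Rank Approximation.}
View $\B$ as a matrix whose rows are points and whose columns are hypotheses. We show that effective dimension $D$ amounts to the following property: under every product distribution on the entries, the matrix is within mean squared error $\eps$ of rank about $\eps^{-D}$. The proof follows the determinant method of~\cite{LSV,MNT} and uses an entropy bound from~\cite{MV}.

A majority vote is a linear combination of products of hypotheses, so we need to understand entrywise products of matrices. For the bound $D^k$, we approximate one factor and let that approximation reweight the distribution for the next. For the bound $\vc(\B)$, we split one factor into pieces of small support and approximate the others separately on each support. The latter idea comes from multi-level range searching~\cite{Mat93}.

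\paragraph{A Shared Support.}
Roughly, a sparse matrix of density $\delta$ with $r$ comparable singular values has effective dimension $\log r/\log(1/\delta)$. We take $k$ matrices with the same support $S$ and with signs from $k$ independent Hadamard matrices of order $N$. Their product still has density $\delta$, but its signs have rank $N^k$. This should multiply the effective dimension by $k$.

The support must meet two requirements that pull in opposite directions. It must have no large dense submatrix, since the Hadamard signs would make $\B$ itself expressive there. It must also have low approximate rank, which rules out a random sparse matrix.

We take $S$ to be the disjointness relation on two random families of strings. Disjointness has no large all-ones rectangle under a suitable product distribution~\cite{BFS}, and random sampling removes the small ones, as in~\cite{AS}. Its approximate rank is low because OR has low approximate degree. The same saving underlies the quantum protocol for disjointness~\cite{BCW}.

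\paragraph{Voting in Pairs.}
For Theorem~\ref{thm:min}, we pair each voter with the negation of a nearby hypothesis. At a typical point most pairs cancel, and a single pair can decide the vote. The edges of the pairs therefore add up linearly. A pigeonhole argument in the style of Elton~\cite{Elton} removes the bias caused by the added hypotheses.

\section{Growth Rate}\label{sec:rate}

We use the following identity twice. For uniformly random signs $s_1,\dots,s_k$,
\begin{equation}\label{eq:parity}
\E_s\bigl[s_1\cdots s_k\,\sign(s_1b_1+\dots+s_kb_k)\bigr]=\pm\kappa_k\,b_1\cdots b_k,
\qquad \kappa_k=2^{1-k}\binom{k-1}{(k-1)/2}.
\end{equation}
Here $\pm\kappa_k$ is the top Fourier coefficient of majority~\cite[Section~5.3]{OD}. Thus $\kappa_kb_1\cdots b_k$ belongs to $\conv(\Maj_k(\B))$.

\subsection{Effective Dimension and Low-Rank Approximation}

Let $\F$ be a family of real functions on $\X$, and let $\mu,\nu$ be finitely supported distributions on $\X$ and $\F$. Put $A(x,f)=f(x)$. By the \emph{singular values} $\sigma_1\ge\sigma_2\ge\cdots$ of $A$ we mean those of the matrix $\sqrt{\mu(x)}A(x,f)\sqrt{\nu(f)}$. Their sum is the \emph{trace norm}. The \emph{error} of an approximation $L$ is $\E_{\mu\times\nu}(A-L)^2$. The least error in rank $r$ is $\sum_{j>r}\sigma_j^2$.

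\begin{definition}
$\F$ is \emph{$D$-compressible} if there is a constant $K$ such that, for all $\mu,\nu$ and $\eps>0$, the matrix $A$ has an approximation of rank at most $K\eps^{-D}$ and error at most $\eps$.
\end{definition}

This property is preserved by scalar multiples, finite unions and finite sums of families.

We need the following theorem of Mendelson and Vershynin~\cite[Theorem~1]{MV}. Let $\F$ consist of functions bounded by $1$. Let $v(\rho)$ be the largest size of a set on which, for some level function $h$, every pattern of inequalities $f(x)\le h(x)$ and $f(x)\ge h(x)+\rho$ is realized by some $f\in\F$. Then, for every $\mu$ and $0<\rho<1$, the class $\F$ can be covered by $(2/\rho)^{C\,v(c\rho)}$ balls of radius $\rho$ in $L_2(\mu)$. Here $c,C>0$ are absolute constants.

\begin{lemma}[From Determinants to Interpolation]\label{lem:det}
There is an absolute $c>0$ such that each of the following implies $\vc_{c\tau}(\B)\ge cj/\log(2/\tau)$, for $0<\tau\le1$.
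\begin{enumerate}
\item Some $j\times j$ submatrix of the matrix of $\conv(\B)$ has $|\det|\ge j!\,\tau^j$.
\item For some $\mu,\nu$, the matrix of $\conv(\B)$ has $\sigma_j\ge\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under Item 1, the restriction of $\conv(\B)$ to the $j$ rows has volume at least $2^j|\det|/j!\ge(2\tau)^j$. A ball of radius $\rho$ in $L_2$ of the uniform distribution on $j$ points has volume at most $(\sqrt{2\pi e}\,\rho)^j\le(5\rho)^j$. So a cover of radius $\tau/5$ needs at least $2^j$ balls. The theorem above gives $v(c'\tau)=\Omega(j/\log(2/\tau))$ for an absolute $c'>0$.

On the corresponding set, take half the difference of two functions that realize opposite patterns. It lies in $\conv(\B)$ and realizes the first pattern with margin $c'\tau/2$. This proves the conclusion under Item 1.

Item 2 implies Item 1. Indeed, by the Cauchy--Binet formula,
\[
\sigma_j^{2j}\le\sum_{|I|=|J|=j}\det(A_{I,J})^2\prod_{x\in I}\mu(x)\prod_{f\in J}\nu(f)
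\le\frac{\max_{I,J}\det(A_{I,J})^2}{(j!)^2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:char}
For a VC class $\B$, $\edim(\B)$ is the infimum of those $D\ge1$ for which $\B$ is $D$-compressible.
\end{proposition}

\begin{proof}
Suppose $\vc_\gamma(\B)=O(\gamma^{-2D/(D+1)})$, and let $D'>D$. By Lemma~\ref{lem:det}, $\sigma_j=O(j^{-1/2-1/(2D')})$ uniformly in $\mu,\nu$. Hence $\sum_{j>r}\sigma_j^2=O(r^{-1/D'})$, and $\B$ is $D'$-compressible.

Conversely, let $\B$ be $D$-compressible, and let $\mu$ be uniform on a $\gamma$-interpolated set of size $n\ge2$. By the Sauer--Shelah lemma, $\B$ has $n^{O(1)}$ restrictions to this set. Apply compressibility with $\nu$ uniform on these restrictions. The column space of the approximation is within squared $L_2(\mu)$-distance $2\eps$ of at least half of them. Repeat on the remaining ones, $O(\log n)$ times in total.

For a suitable $\eps=O((\log n/n)^{1/D})$, the resulting spaces span a space of dimension at most $n/2$. Let $P$ be the projection onto its orthogonal complement in $\R^n$. Then $\|Pb\|_2^2\le2\eps n$ for every $b\in\B$.

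Let $y\in\{\pm1\}^n$ be uniformly random. Since $\gamma y$ is a convex combination of hypotheses,
\[
\gamma n/2\le\gamma\,\E\langle Py,y\rangle\le\E\max_b\langle y,Pb\rangle=O(\sqrt{\eps n\log n}).
\]
The last step is the maximal inequality for $n^{O(1)}$ subgaussian variables. So $\gamma=O(n^{-1/2-1/(2D)}\log n)$, which gives $\edim(\B)\le D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

Fix $k$ and $\Delta$. Let $N$ be a sufficiently large power of two, and set
\[
n=N^k,\qquad \lambda=\frac{\ln n}{\Delta},\qquad t=5\Delta^2,\qquad q=2\Delta t^2,\qquad m=\lceil\lambda q\rceil,
\]
\[
J=\lceil3\ln n\rceil\le4\Delta\lambda,\qquad s=\lfloor e^{\lambda(1-1/\Delta)}\rfloor,\qquad \delta=(1-1/q)^m.
\]
Note that $t$ and $q$ do not depend on $N$. Since $1-1/q\ge e^{-1/(q-1)}$,
\begin{equation}\label{eq:delta}
\delta\ge n^{-\theta}/e,\qquad\text{where }\theta=\frac{q}{(q-1)\Delta}\le\frac1{\Delta-1}.
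\end{equation}

Let $X$ and $Y$ be two copies of $[N]^k$, whose elements we call rows and columns. Give each $x\in X$ and each $y\in Y$ an independent uniform string in $[q]^m$. Let $Z(x,y)$ be the number of positions in which their strings agree, and put
\[
S(x,y)=\mathbf 1[Z(x,y)=0].
\]
We also regard $S$ as a bipartite graph. Let $H$ be an $N\times N$ Hadamard matrix, and define
\[
G(x,y)=\prod_{i=1}^kH(x_i,y_i),\qquad M(x,y)=S(x,y)\,G(x,y).
\]
Thus $G$ is an $n\times n$ Hadamard matrix.

\subsubsection{The Shared Support}

\begin{lemma}\label{lem:random}
For all large $N$, the strings can be chosen so that:
\begin{enumerate}
\item Any two of the $2n$ strings agree in at most $J$ positions.
\item Any $X'\subseteq X$ and $Y'\subseteq Y$ span at most $t\bigl(|X'|+|Y'|+2|X'||Y'|/s\bigr)$ edges of $S$.
\item Under the uniform distributions, $M$ has at least $n/480$ singular values that are at least $\frac12\sqrt{\delta/n}$.
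\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} Two random strings agree in $J$ or more positions with probability at most $(em/(qJ))^J\le e^{-J}\le n^{-3}$. So Item 1 fails with probability $o(1)$.

\emph{Item 2.} Fix column strings that satisfy Item 1. Consider $t$ different columns, and let $a_j$ be the number of distinct symbols they have in position $j$. Then $\sum_ja_j\ge tm-\binom t2J$. A random row is adjacent to all $t$ columns with probability
\[
\prod_{j=1}^m(1-a_j/q)\le\exp\Bigl(-t\lambda+\frac{t^2J}{2q}\Bigr)\le e^{-(t-1)\lambda}.
\]
Given a set of at most $s$ columns, a random row therefore has $t$ or more neighbors in it with probability at most
\[
s^te^{-(t-1)\lambda}\le e^{(1-5\Delta)\lambda}\le n^{-4}.
\]
The rows are independent. So, except with probability $\sum_{a\ge1}n^{2a}n^{-4a}=o(1)$, there is no $a\le s$ for which some $a$ rows each have $t$ neighbors in a common set of $a$ columns. The same holds with rows and columns exchanged.

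It follows that every nonempty subgraph with at most $s$ vertices on each side has a vertex of degree less than $t$ on its larger side. Deleting such vertices one at a time shows that the subgraph has at most $t$ edges per vertex. For general $X',Y'$, split each into parts of size at most $s$. The number of edges is then at most
\[
t\bigl(|X'|\lceil|Y'|/s\rceil+|Y'|\lceil|X'|/s\rceil\bigr),
\]
which implies Item 2.

\emph{Item 3.} The entries of $S$ are pairwise independent with mean $\delta$. By Chebyshev's inequality, $\operatorname{tr}(MM^\top)\ge\delta n^2/2$ with probability $1-o(1)$. Next, expand
\[
\E\operatorname{tr}\bigl((MM^\top)^2\bigr)=\sum_{x,x',y,y'}\E\bigl[M(x,y)M(x',y)M(x,y')M(x',y')\bigr].
\]
The terms with $x=x'$ or $y=y'$ contribute at most $2\delta^2n^3+\delta n^2\le3\delta^2n^3$. In all other terms, the product of the four entries of $S$ has the same nonnegative expectation. Their total contribution is nonpositive, because orthogonality gives, for $x\ne x'$,
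\[
\sum_{y\ne y'}G(x,y)G(x',y)G(x,y')G(x',y')=-n.
\]
Hence $\operatorname{tr}((MM^\top)^2)\le30\delta^2n^3$ with probability at least $0.9$.

Assume both trace bounds, and let $j$ count the eigenvalues of $MM^\top$ that are at least $\delta n/4$. These eigenvalues sum to at least $\delta n^2/4$. By Cauchy--Schwarz, they sum to at most $\sqrt{30j\delta^2n^3}$. So $j\ge n/480$. The uniform weights divide the singular values by $n$, which gives Item 3.

All three items therefore hold simultaneously with positive probability.
\end{proof}

Fix such strings. The next lemma shows that $S$ has low approximate rank. The polynomial in its proof is the standard small-error approximation to OR; see~\cite{KLS,BCWZ}.

\begin{lemma}\label{lem:or}
For every integer $\ell\ge\lambda/2$, there is a matrix $\tilde S$ of rank $\exp(O(\ell\sqrt\Delta\log^2\Delta))$ with $|S-\tilde S|\le e^{-\ell}$ entrywise. The hidden constant is absolute.
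\end{lemma}

\begin{proof}
We have $J\le8\Delta\ell$. The polynomial $Q_0(z)=\prod_{i=1}^\ell(1-z/i)$ equals $1$ at $0$ and vanishes on $1,\dots,\ell$. At integers $\ell<z\le8\Delta\ell$, its absolute value is $\binom{z-1}{\ell}\le(8e\Delta)^\ell$.

Take the Chebyshev polynomial of degree $h$ on the interval $[\ell,8\Delta\ell]$, normalized to equal $1$ at $0$. On that interval it is bounded by $2\exp(-2h/\sqrt{8\Delta})$. Multiplying it by $Q_0$, for a suitable $h$, gives a polynomial $Q$ of degree $g=O(\ell\sqrt\Delta\log\Delta)$ with
\[
Q(0)=1,\qquad |Q(z)|\le e^{-\ell}\quad(z=1,\dots,J).
\]
Put $\tilde S(x,y)=Q(Z(x,y))$. By Item 1 of Lemma~\ref{lem:random}, it has the required accuracy.

The number $Z$ is a sum of $m$ agreement indicators, and a product of $i$ of these is a matrix of rank at most $q^i$. Therefore
\[
\operatorname{rank}\tilde S\le\sum_{i\le g}\binom miq^i\le q^{2g}(1+1/q)^m\le q^{2g}e^{\lambda+1}.
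\]
The claim follows since $\log q=O(\log\Delta)$ and $\lambda\le2\ell$.
\end{proof}

\subsubsection{The Base-Class}

For $y\in Y$, define $\{0,1\}$-valued functions on $X$ by
\[
f_{y,0}(x)=S(x,y),\qquad f_{y,i}(x)=S(x,y)\,\frac{1-H(x_i,y_i)}2\quad(1\le i\le k).
\]
Call this family $\F_N$. Let $\X$ be the disjoint union of the sets $X=X_N$ over all large powers of two $N$. Extend each function by zero outside its own block, and put
\[
\F=\bigcup_N\F_N,\qquad \B=\{\pm1\}\cup\{\pm(1-2f):f\in\F\}.
\]

This is a VC class. Indeed, by Item 2 of Lemma~\ref{lem:random}, $S$ contains no $K_{3t,3t}$ once $s>6t$. So any $3t$ points lie in the supports of fewer than $3t(k+1)$ members of $\F$. If $\F$ shatters $w\ge3t$ points, then $2^{w-3t}<3t(k+1)$, which bounds $w$. Adding constants and negations keeps the VC dimension finite.

\paragraph{The Class $\B$ Has Small Effective Dimension.}
We first show that $\F_N$ is $D$-compressible for some $D=\Delta/k+O(\sqrt\Delta\log^2\Delta)$, with a constant $K$ independent of $N$. Fix $\mu$, $\nu$ and $\eps$. If $\eps\ge1$, the zero matrix suffices. Otherwise there are two cases.

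\emph{Case 1: $\eps\ge4t/s$.} Put $a=4t/\eps\le s$, and let $\bar\nu$ be the marginal of $\nu$ on the index $y$. Call $x$ \emph{heavy} if $\mu(x)>1/a$, and call $y$ heavy if $\bar\nu(y)>1/a$. Keep the entries with a heavy $x$ or a heavy $y$, and set the others to zero. The rank is at most $(k+2)a$.

The error is at most the $\mu\times\bar\nu$-mass $w$ of the edges between light vertices. To bound $w$, select each light $x$ with probability $a\mu(x)$ and each light $y$ with probability $a\bar\nu(y)$, independently. Taking expectations in Item 2 of Lemma~\ref{lem:random} gives
\[
a^2w\le t(2a+2a^2/s)\le4ta.
\]
So $w\le\eps$, and the rank is $O_{k,\Delta}(1/\eps)$.

\emph{Case 2: $\eps<4t/s$.} Now $e^{\lambda(1-1/\Delta)}\le8t/\eps$. Hence $\ell=\lceil\ln(1/\eps)\rceil$ is at least $\lambda/2$ for large $N$, and
\[
N=e^{\lambda\Delta/k}\le(8t/\eps)^{(\Delta+2)/k}.
\]
Replace $S$ by the matrix $\tilde S$ of Lemma~\ref{lem:or} in the definition of the functions $f_{y,i}$. The error is at most $e^{-2\ell}\le\eps$. The factors that multiply $S$ are functions of a single coordinate of $x$, so they form a matrix of rank at most $kN$. Rank is submultiplicative under entrywise products. The approximation thus has rank at most
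\[
kN\cdot\operatorname{rank}\tilde S\le K\eps^{-D}.
\]

It remains to combine the blocks. The matrix of $\F$ is block diagonal. Let $\omega_N=\mu(X_N)\nu(\F_N)$, so that $\sum_N\sqrt{\omega_N}\le1$ by Cauchy--Schwarz. Approximate each block with $\omega_N>0$ to error $\eps/\sqrt{\omega_N}$ under its conditional distributions. The total error is at most $\eps\sum_N\sqrt{\omega_N}\le\eps$. Since we may take $D\ge1$, the total rank is at most
\[
K\eps^{-D}\sum_N\omega_N^{D/2}\le K\eps^{-D}.
\]
So $\F$, and hence $\B$, is $D$-compressible. Proposition~\ref{prop:char} gives $\edim(\B)\le D$.

\paragraph{The Votes Have Large Effective Dimension.}
Write $b_{y,i}=1-2f_{y,i}$. Checking the cases $S(x,y)=0$ and $S(x,y)=1$ gives
\[
M(x,y)=\prod_{i=1}^kb_{y,i}(x)-\frac{1+b_{y,0}(x)}2.
\]
By~\eqref{eq:parity}, every column of $\kappa_kM/2$ is the restriction of a function in $\conv(\Maj_k(\B))$. Combine Item 3 of Lemma~\ref{lem:random} with Lemma~\ref{lem:det} and~\eqref{eq:delta}. For some $c>0$ independent of $N$, we get
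\[
\vc_{\gamma_N}(\Maj_k(\B))\ge\frac{cn}{\log n},\qquad\text{where }\gamma_N=c\,n^{-(1+\theta)/2}.
\]
The numbers $\gamma_N$ form a geometric sequence. By monotonicity,
\[
\vc_\gamma(\Maj_k(\B))=\Omega\Bigl(\frac{\gamma^{-2/(1+\theta)}}{\log(1/\gamma)}\Bigr)
\]
for all small $\gamma$. Thus $\edim(\Maj_k(\B))\ge1/\theta\ge\Delta-1$. \qed

\subsection{Proof of Theorem~\ref{thm:ceiling}}

The class $\Maj_k(\B)$ is a VC class. Its members are given by a fixed linear combination of products of at most $k$ hypotheses. By Proposition~\ref{prop:char}, it therefore suffices to prove compressibility for such products. The two bounds follow from the next two lemmas.

\begin{lemma}[Products by Reweighting]
Let $\F,\F'$ consist of functions bounded by $1$, and let $D,D'>1$. If $\F$ is $D$-compressible and $\F'$ is $D'$-compressible, then $\{ff':f\in\F,f'\in\F'\}$ is $DD'$-compressible.
\end{lemma}

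\begin{proof}
Index the columns by pairs $y=(f,f')$, and let $A,A'$ be the matrices of the two factors. Fix $\mu,\nu$ and $\eps\le1$. All matrix products below are entrywise.

Compressibility gives $r\sigma_{2r}(A)^2\le\sum_{j>r}\sigma_j(A)^2=O(r^{-1/D})$, so $\sigma_j(A)=O(j^{-1/2-1/(2D)})$. Truncate the singular value decomposition at rank $O(\eps^{-D})$. This gives an approximation $L$ with error at most $\eps$ and trace norm
\[
T\le\Gamma:=K_1\eps^{-(D-1)/2},
\]
for a constant $K_1\ge1$. If $T=0$, the zero matrix approximates $AA'$. Otherwise the decomposition gives vectors with
\[
L(x,y)=\langle\alpha_x,\beta_y\rangle,\qquad \E_\mu\|\alpha_x\|^2=\E_\nu\|\beta_y\|^2=T.
\]

Define new distributions $\mu'(x)=\mu(x)\|\alpha_x\|^2/T$ and $\nu'(y)=\nu(y)\|\beta_y\|^2/T$. Under these, approximate $A'$ in the same way to error $\eps/\Gamma^2=\Theta(\eps^D)$. We obtain $L'(x,y)=\langle\alpha'_x,\beta'_y\rangle$, with the vectors set to zero off the supports, and
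\[
\E_{\mu'}\|\alpha'_x\|^2=\E_{\nu'}\|\beta'_y\|^2=T'=O(\eps^{-D(D'-1)/2}).
\]
By Cauchy--Schwarz,
\[
\E_{\mu\times\nu}\bigl[L^2(A'-L')^2\bigr]\le T^2\,\E_{\mu'\times\nu'}(A'-L')^2\le\eps.
\]
Since $AA'-LL'=(A-L)A'+L(A'-L')$, the matrix $LL'$ approximates $AA'$ with error at most $4\eps$.

The entries of $LL'$ are $\langle\alpha_x\otimes\alpha'_x,\beta_y\otimes\beta'_y\rangle$. Its trace norm under $\mu,\nu$ is therefore at most $TT'=O(\eps^{-(DD'-1)/2})$. Truncating it to rank $r$ incurs error at most $(TT')^2/r$. This is at most $\eps$ for some $r=O(\eps^{-DD'})$, and the total error is then at most $9\eps$.
\end{proof}

By Haussler's theorem~\cite{Haussler}, a class of VC dimension $d\ge1$ has $\eps$-covers of size at most $(C/\eps)^d$ under every distribution, for an absolute $C$. The next lemma thus applies with $d=\vc(\B)$.

\begin{lemma}[Products by Conditioning]
Suppose $\B$ has $\eps$-covers of size $O(\eps^{-d})$, uniformly over finitely supported $\mu$. Fix $k\ge0$ and $D>d$. For all $\mu$ and $\eps\le1$, some space of dimension $O(\eps^{-D})$ is within squared $L_2(\mu)$-distance $\eps$ of every product of $k$ hypotheses.
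\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, take the constant functions. For the step, fix $D'\in(d,D)$ and $j_0=\lceil\log(1/\eps)\rceil$, and choose a $2^{-j}$-cover for each $0\le j\le j_0$.

Given $b\in\B$, let $b^{(j_0)}$ be its nearest element in the finest cover. Let $b^{(j-1)}$ be the nearest element to $b^{(j)}$ in the next coarser cover. Then $b^{(j_0)}=\sum_j\xi_j$, where $\xi_0=b^{(0)}$ and $\xi_j=b^{(j)}-b^{(j-1)}$. There are $O(2^{jd})$ possible functions $\xi_j$. Each is bounded by $2$ and has support of measure at most $2^{1-j}$.

For each nonzero $\xi_j$, apply the induction hypothesis to $\mu$ conditioned on its support, with exponent $D'$ and accuracy $\min\{1,2^j\eps\}$. Multiply the resulting space by $\xi_j$. The sum of all these spaces has dimension
\[
O\Bigl(\sum_j2^{jd}(2^j\eps)^{-D'}\Bigr)=O(\eps^{-D'}).
\]
Let $g$ be a product of $k-1$ hypotheses. Each $\xi_jg$ is within squared distance $8\eps$ of this space, and $(b-b^{(j_0)})g$ has squared norm at most $4\eps$. So $bg$ is within squared distance $O(\eps\log^2(2/\eps))$. Rescaling $\eps$ finishes the proof, since $D'<D$.
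\end{proof}

\section{Fixed Edge}\label{sec:fixed}

A nonsingular $r\times r$ sign matrix has $|\det|\ge1\ge r!/r^r$. So Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:rank}
\dim\operatorname{span}(\B)\ge r\quad\Longrightarrow\quad\vc_{c/r}(\B)\ge\frac{cr}{\log(2r)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:max}}

\paragraph{Upper Bound.}
Since $\vc(\B)\le\vc_\gamma(\B)\le V$, we have $\vc(\Maj_k(\B))=O_k(V)$~\cite{BEHW}. Every class of VC dimension $d$ has $\gamma$-VC dimension $O(d/\gamma^2)$~\cite{CLZ}. This gives the bound $O_k(V/\gamma^2)$.

For the other bound, choose $r=O(V\log V)$ with $cr/\log(2r)>V$. If $\gamma>c/r$, then $V/\gamma^2=O(V^3\log^2V)$ and we are done.

If $\gamma\le c/r$, then~\eqref{eq:rank} shows that $\B$ spans a space of dimension less than $r$. Each vote is a polynomial of degree at most $k$ in a basis of that space. So the votes span a space of dimension at most $r^k$, and they interpolate at most $r^k$ points.

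\paragraph{Lower Bound.}
Let $u=\lfloor V/k\rfloor$. Let $\B$ consist of all sign functions on $[u]^k$ that depend on one coordinate. Its span has dimension at most $V$, so $\vc_\gamma(\B)\le V$.

Consider $A=[u]\times Y$ with $Y\subseteq[u]^{k-1}$, and fix $z\in\R^A$. Choose uniformly random sign functions $b_2,\dots,b_k$ on $[u]$. For $a\in[u]$ put
\[
W_a=\sum_{y=(y_2,\dots,y_k)\in Y}z_{a,y}\,b_2(y_2)\cdots b_k(y_k).
\]
This is a polynomial of degree $k-1$ in independent signs. By Bonami's lemma~\cite[Section~9.1]{OD}, $\E W_a^4\le9^{k-1}(\E W_a^2)^2$. H\"older's inequality then gives
\[
\E|W_a|\ge3^{1-k}\|z_{a,\cdot}\|_2\ge3^{1-k}\|z_{a,\cdot}\|_1/\sqrt{|Y|}.
\]
Choosing $b_1(a)$ to be the sign of $W_a$, we find a product $b_1\cdots b_k$ whose inner product with $z$ is at least $3^{1-k}\|z\|_1/\sqrt{|Y|}$.

By~\eqref{eq:parity}, $\Maj_k(\B)$ thus $\gamma$-interpolates $A$ whenever $|Y|\le(\kappa_k3^{1-k}/\gamma)^2$. It also does so when $|Y|=1$, since then $\B$ shatters $A$. The largest admissible $Y$ gives $|A|=\Omega_k(\min\{V^k,V/\gamma^2\})$. \qed

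\subsection{Proof of Theorem~\ref{thm:min}}

Write $k=2h+1$, and let $A$ be a $\gamma$-interpolated set of size $n=\vc_\gamma(\B)$. Take a $1/(100h)$-cover of $\B$ under the uniform distribution on $A$. It has size $r\le(C'k)^d$ for an absolute $C'$. Let $\pi(b)$ be the nearest element of the cover to $b$, and put
\[
\xi_b=(b-\pi(b))/2\in\{0,\pm1\}^A.
\]

For each $y\in\{\pm1\}^A$, choose a distribution $Q_y$ on $\B$ whose mean on $A$ is $\gamma y$. Define
\[
g_y=\E_{b\sim Q_y}\pi(b),\qquad
E_y=\Bigl\{x\in A:\Pr_{b\sim Q_y}[\xi_b(x)\ne0]>\frac1{2h}\Bigr\}.
\]
By Markov's inequality $|E_y|\le n/50$. So there are at most $2^{0.15n}$ possible sets $E_y$.

The vectors $g_y$ lie in the $\ell_\infty$ unit ball of a space of dimension at most $r$. This ball can be partitioned into at most $(9/\gamma)^r$ sets of diameter at most $\gamma/2$. For large enough $C$, our assumption makes this number at most $2^{n/3}$.

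Consequently, at least $2^{0.51n}$ labelings share the same set $E_y=E$ and have vectors $g_y$ within $\gamma/2$ of each other. They have at least $2^{0.49n}$ distinct restrictions to $A\setminus E$. Since $\sum_{i\le n/10}\binom ni\le2^{0.47n}$, the Sauer--Shelah lemma shows that they shatter a set $I\subseteq A\setminus E$ with $|I|\ge n/10$.

Fix a labeling $w$ of $I$. Among these labelings, choose $y,y'$ with $y|_I=w$ and $y'|_I=-w$. With probability $1/2$ let $\xi=\xi_b$ for $b\sim Q_y$, and otherwise let $\xi=-\xi_b$ for $b\sim Q_{y'}$. For every $x\in I$,
\[
w_x\E\xi(x)=\frac{2\gamma-w_x(g_y(x)-g_{y'}(x))}4\ge\frac\gamma4,
\qquad \Pr[\xi(x)\ne0]\le\frac1{2h}.
\]

Draw $h$ independent copies $\xi^1,\dots,\xi^h$. Each $2\xi^i$ is a sum of two hypotheses. Let these $2h$ hypotheses vote, together with one fixed hypothesis multiplied by a random sign. The last voter only breaks ties. So the expected vote at $x$ is $\E\,\sign(\sum_i\xi^i(x))$, with $\sign(0)=0$.

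Condition on which terms $\xi^i(x)$ are nonzero. These terms are independent signs biased toward $w_x$, so the conditional expectation of the vote times $w_x$ is nonnegative. The event that exactly one term is nonzero contributes at least
\[
h\cdot\frac\gamma4\Bigl(1-\frac1{2h}\Bigr)^{h-1}\ge\frac{h\gamma}8\ge\frac{k\gamma}{24}.
\]
Thus $I$ is $(k\gamma/24)$-interpolated by $\Maj_k(\B)$.

Finally, an infinite set of sign functions spans an infinite-dimensional space. In that case~\eqref{eq:rank} gives $\vc_\gamma(\B)=\Omega(1/(\gamma\log(2/\gamma)))$, so the assumption holds for all small $\gamma$. \qed

\section{Conclusion and Open Problems}\label{sec:conc}

At a fixed edge, we determined the largest gain from voting up to logarithmic factors for each $k$, and the guaranteed gain in edge up to a constant. For growth rates, we proved that a polynomial gain occurs, but our upper and lower bounds do not match.

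\begin{itemize}
\item For fixed $k$ and large $D$, the largest value of $\edim(\Maj_k(\B))$ subject to $\edim(\B)\le D$ lies between $(1-o(1))kD$ and $D^k$. What is its order? If the low-rank approximations of $\B$ have uniformly bounded entries, as in our construction, multiplying them gives the upper bound $kD$.
\item Theorem~\ref{thm:sep} separates exponents that are both close to $2$. Can voting raise the exponent of a class that is less expressive than halfplanes?
\item Is $\sup_k\edim(\Maj_k(\B))$ bounded by a function of $\edim(\B)$ alone? By Theorem~\ref{thm:sep}, such a function must grow at least almost quadratically.
\end{itemize}

\end{document}
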